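# One-inclusion Hypergraph Density under Unions and Label Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The one-inclusion density of a family of multi-valued functions is known to be at most its pseudo-dimension, and even at most its DS-dimension. We extend this bound, with the same leading constant, to families that are only approximately covered by several families of small dimension. In particular, a union of $t$ families of DS-dimension at most $d$ has density at most an explicit quantity $\Lambda(d,\ln t)\le d+\sqrt{d\ln t}+\ln t$. The excess of $\Lambda$ over $d$ is optimal up to a factor $1+o(1)$ as $t\to\infty$, uniformly in $d$. A family at average Hamming distance $\rho$ from one of DS-dimension at most $d$ has density at most $2.1(d+\rho)$, and at most $d+\sqrt{(d\rho/2)\ln(d/\rho)}+6\sqrt{d\rho}$ if $0<\rho\le d$. All bounds remain true when the DS-dimension is replaced by the hereditary density, which is never larger. In that form, the second term of the last bound is asymptotically optimal as $\rho\to\infty$ with $\rho=o(d)$.

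*Key words:* combinatorial problems, one-inclusion hypergraph, DS-dimension, edge-isoperimetric inequality, mistake bound

## 1. Introduction

In the prediction model of Haussler, Littlestone, and Warmuth [8], one of $n$ labels is hidden and must be inferred from the others. Their strategy errs with probability at most $d/n$ if all subgraphs of the one-inclusion graph have density at most $d$, and they showed that the VC-dimension is such a bound. For multi-valued functions, the bound has developed as follows:

- Rubinstein, Bartlett, and Rubinstein [14] passed to one-inclusion hypergraphs and stated the pseudo-dimension as a bound on the density.
- Simon and Szörényi [16] found an error in that proof, gave a correct one, and obtained the same bound for the graph-dimension.
- Pabbaraju [12], building on the polynomial method of Hanneke, Meng, Moran, and Shaeiri [5], proved that the DS-dimension bounds the density. This settled a conjecture of Daniely and Shalev-Shwartz [2].

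These theorems need the whole family to have small dimension, and this hypothesis is fragile. Two Hamming balls of radius $d$ cover $\{0,1\}^{2d+1}$. So, already for a union of two families of dimension $d$, the dimension of the union cannot give a general bound below $2d+1$.

A large constant is also lost in the known bounds that allow label errors. Consider a binary family whose members have average Hamming distance $\rho$ from a family of VC-dimension $d\ge1$.

- Long's orientation of the cube [10] bounds its density by $15(d+\rho)$ (see the account in [11]).
- Mathiasen, Qian, and Zhivotovskiy [11] obtained $\rho+120\sqrt{d\rho}+7202\,d$.

For multi-valued functions, the excess error under label errors has been determined up to logarithmic factors [3, 9]. None of these bounds approaches $d$ when $\rho$ is small.

We prove one inequality, Theorem 3.3, that handles unions and label errors together, for any number of labels. For a single family and no errors, it reduces to the bounds of [16, 12]. Its main consequences are the following:

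- A union of $t$ families of DS-dimension at most $d$ has density at most $\Lambda(d,\ln t)\le d+\sqrt{d\ln t}+\ln t$ (Corollary 3.4). Thus $e^{o(d)}$ such families together still have density at most $(1+o(1))d$. For $d=0$, the bound is the edge-isoperimetric inequality $\frac12\log_2t$ (cf. [6]).
- A family at average distance $\rho$ from one of DS-dimension at most $d$ has density at most $2.1(d+\rho)$. The density is at most $(1+o(1))\max\{d,\rho\}$ when one of $d,\rho$ is negligible against the other (Corollary 3.6).

To our knowledge, both statements are new even for binary families. Section A shows that $\Lambda(d,\ln t)-d$ is asymptotically optimal as $t\to\infty$.

The proofs use the dimension only through a smaller parameter, the hereditary density. Section B shows that, in terms of this parameter, the second-order term for label errors is asymptotically optimal when $\rho\to\infty$ and $\rho=o(d)$. We do not know whether it is optimal in terms of the DS-dimension. We claim no optimality for $\rho/d\to\infty$. There our second-order term has a factor $\sqrt{\ln(\rho/d)}$ that the binary bound of [11] avoids, although our bound remains the smaller one while $\ln(\rho/d)\le25000$. Moreover, the square-root terms in [3, 9] involve only the Natarajan dimension.

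## 2. Definitions, Notations, and Observations

As in [16], we write $[k]=\{0,\dots,k\}$ and work in a box $R=[k_1]\times\cdots\times[k_n]$. A *family* is a non-empty subset of $R$. For $M\subseteq\{1,\dots,n\}$, the vector $u_{-M}$ arises from $u$ by deleting the coordinates in $M$, and $F_{-M}=\{u_{-M}\mid u\in F\}$. We call $M$ *$q$-random* if it contains each coordinate independently with probability $q$. The Hamming distance from $u$ to a nearest member of $F$ is $\mathrm{dist}(u,F)$.

**Definition 2.1.** *Let $F$ be a family.*

1. *A line of $F$ in direction $i$ is a maximal subset of $F$ whose members agree outside coordinate $i$. Lines may consist of one node, and lines of different directions count as different.*
2. *The hypergraph $H_F$ has node set $F$. Its hyperedges are the lines with at least two nodes.*
3. *The graph $G_F$ has node set $F$ and joins consecutive nodes of each line. Its number of edges is $e(F)$.*

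Density means the ratio of (hyper-)edges to nodes. With $L$ ranging over the lines of $F$,

$$e(F)=\sum_L(|L|-1)=\sum_{i=1}^n\bigl(|F|-|F_{-\{i\}}|\bigr).\tag{1}$$

Hence $\mathrm{density}(H_F)\le\mathrm{density}(G_F)$, with equality for binary families. We state upper bounds for $G_F$ and use binary examples, so all results apply to both densities.

**Definition 2.2.** *Let $F$ be a family.*

1. *The hereditary density $\mu(F)$ is the maximum of $e(W)/|W|$ over all $M$ and all non-empty $W\subseteq F_{-M}$.*
2. *A pseudo-cube is a family all of whose lines have at least two nodes. The DS-dimension of $F$ is the largest size of a set of coordinates on which the restriction of $F$ contains a pseudo-cube.*

Neither parameter grows when we pass to a subfamily or delete coordinates. The same holds for the pseudo-dimension and the graph-dimension, whose definitions can be found in [16]. By [16, Corollary 3.3] and [12, Theorem 1],

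$$\mu(F)\le\min\{\text{P-dim}(F),\ \text{G-dim}(F),\ \text{DS-dim}(F)\}.\tag{2}$$

*Every hypothesis "$\mu\le d$" below is therefore satisfied if one of these three dimensions is at most $d$.* For binary families, all three equal the VC-dimension.

**Definition 2.3.** *For reals $0\le d\le D$, let*

$$J(d,D)=\int_d^D2\ln\Bigl(2-\frac dz\Bigr)\,\mathrm dz=d\ln\frac dD+(2D-d)\ln\Bigl(2-\frac dD\Bigr),$$

*where $J(0,D)=2D\ln2$. For $\lambda\ge0$, let $\Lambda(d,\lambda)$ be the unique $D\ge d$ with $J(d,D)=\lambda$.*

The function $J$ is strictly increasing and convex in $D$. So $\Lambda$ is increasing and concave in $\lambda$, and $\Lambda(d,0)=d$.

The number $J(d,D)/(2D)$ is the relative entropy of a coin of bias $d/(2D)$ with respect to a fair coin. Pinsker's inequality thus gives $J(d,D)\ge(D-d)^2/D$. Bounding the integrand gives $J(d,D)\le2(D-d)\ln2$ and, for $d>0$, $J(d,D)\le(D-d)^2/d$. Consequently,

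$$\max\Bigl\{\sqrt{d\lambda},\ \frac{\lambda}{2\ln2}\Bigr\}\le\Lambda(d,\lambda)-d\le\sqrt{d\lambda}+\lambda.\tag{3}$$

For $0<d<D$, substitution shows that

$$x^{-d}\Bigl(\frac{1+x}2\Bigr)^{2D}=e^{-J(d,D)}\qquad\text{at }x=\frac d{2D-d}.\tag{4}$$

Using this value of $x$, or $x\to0$ if $d=0$, we obtain for all $d,D,\lambda\ge0$:

$$e^{-\lambda}x^d\le\Bigl(\frac{1+x}2\Bigr)^{2D}\ \text{ for all }0<x<1\quad\Longrightarrow\quad D\le\Lambda(d,\lambda).\tag{5}$$

## 3. Main Results

Our key lemma says that a dense family has a subfamily that shrinks strongly when random coordinates are deleted. Claim (8) in its proof is a weighted, multi-valued form of a Kraft-type inequality of Paturi, Pudlák, and Zane [13], and we derive it from Han's entropy inequality [4]. The weights are then balanced by a fixed-point argument in the spirit of matrix scaling.

**Lemma 3.1.** *Let $F$ be a family, let $0<q<1$, and let $M$ be $q$-random. Suppose that $c:F\to(0,\infty)$ satisfies*

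$$\mathbb E\,|W_{-M}|\ge\sum_{u\in W}c(u)\qquad\text{for all non-empty }W\subseteq F.\tag{6}$$

*Then, with $L$ ranging over the lines of $F$,*

$$\prod_{u\in F}c(u)\le\prod_L\Bigl(1-q+\frac q{|L|}\Bigr)^{|L|}\le\Bigl(1-\frac q2\Bigr)^{2e(F)}.\tag{7}$$

**Proof** We compare the last two terms of (7) one line at a time, using (1). A line with one node contributes $1$ to both. For $\ell=|L|\ge2$, the exponent $2(\ell-1)/\ell$ is at least $1$, so Bernoulli's inequality gives

$$\Bigl(1-\frac q2\Bigr)^{2(\ell-1)/\ell}\ge1-q+\frac q\ell .$$

This proves the second inequality.

For the first inequality, define $\gamma>0$ by

$$\gamma^{|F|}\prod_{u\in F}c(u)=\prod_L\Bigl(1-q+\frac q{|L|}\Bigr)^{|L|}.$$

We must show that $\gamma\ge1$. Let $L_i(u)$ be the line of $F$ through $u$ in direction $i$. For a probability distribution $w$ on $F$ and a node $u$ with $w(u)>0$, put

$$p_i^w(u)=\frac{w(u)}{w(L_i(u))},\qquad s_u(w)=\frac1{c(u)}\prod_{i=1}^n\bigl(1-q+q\,p_i^w(u)\bigr).$$

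We make two claims. First, if $w$ is any distribution and $W$ is its support, then every fixed set $M$ satisfies

$$|W_{-M}|\le\sum_{u\in W}\prod_{i\in M}p_i^w(u).\tag{8}$$

Second, there is a distribution $w$ whose support $W$ satisfies

$$s_u(w)\le\gamma\qquad\text{for all }u\in W.\tag{9}$$

These claims imply the lemma. Take $w$ from (9) and average (8) over a $q$-random $M$. Together with (6), this yields

$$\sum_{u\in W}c(u)\le\mathbb E\,|W_{-M}|\le\sum_{u\in W}c(u)s_u(w)\le\gamma\sum_{u\in W}c(u).$$

*Proof of (8).* Partition $W$ according to the value of $u_{-M}$. It suffices to show that each part $V$ contributes at least $1$ to the sum. Let $X$ have the distribution $w_V=w(\cdot)/w(V)$ on $V$. For $i\in M$ and $u\in V$, we have $L_i(u)\cap W\subseteq V$. Hence $\mathbb E\ln p_i^w(X)=-H(X_i\mid X_{-\{i\}})$, where $H$ is the entropy in nats. By Jensen's inequality,

$$\sum_{u\in V}\prod_{i\in M}p_i^w(u)=\mathbb E\,\frac{\prod_{i\in M}p_i^w(X)}{w_V(X)}\ge\exp\Bigl(H(X)-\sum_{i\in M}H(X_i\mid X_{-\{i\}})\Bigr).$$

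The exponent is non-negative by the chain rule, since conditioning does not increase entropy.

*Proof of (9).* Suppose that $w$ is positive on all of $F$. Along a line $L$ in direction $i$, the numbers $p_i^w(u)$ sum to $1$. The inequality of arithmetic and geometric means gives

$$\prod_{u\in L}\bigl(1-q+q\,p_i^w(u)\bigr)\le\Bigl(1-q+\frac q{|L|}\Bigr)^{|L|}.$$

Multiplying over all lines, we get $\prod_{u\in F}s_u(w)\le\gamma^{|F|}$. Thus $\min_us_u(w)\le\gamma$ for every positive $w$.

For $0<\varepsilon<1/|F|$, let $\Delta_\varepsilon$ be the compact convex set of distributions that give each node mass at least $\varepsilon$. Map $w\in\Delta_\varepsilon$ to the set of those $w'\in\Delta_\varepsilon$ that minimize $\sum_uw'(u)s_u(w)$. This correspondence has non-empty convex values. Its graph is closed because each $s_u$ is continuous on $\Delta_\varepsilon$. By Kakutani's theorem, it has a fixed point $w_\varepsilon$. A minimizer puts mass above $\varepsilon$ only on nodes with the smallest coefficient, so

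$$w_\varepsilon(u)>\varepsilon\quad\Longrightarrow\quad s_u(w_\varepsilon)=\min_vs_v(w_\varepsilon)\le\gamma.$$

Let $\varepsilon\to0$ along a sequence on which $w_\varepsilon$ converges to a distribution $w$. If $w(u)>0$, then eventually $w_\varepsilon(u)>\varepsilon$, and $s_u$ is continuous at $w$. Hence $s_u(w)\le\gamma$. •

For $F=R$, the constant $c=\prod_i\bigl(1-q+q/(k_i+1)\bigr)$ satisfies (6) and makes the first inequality in (7) an equality. For the Boolean cube, both inequalities are then equalities.

The next lemma supplies hypothesis (6). The link between density and the growth of restrictions is familiar from Haussler's packing bound [7]. The differentiation is the Margulis–Russo formula.

**Lemma 3.2.** *Let $W$ be a family with $\mu(W)\le d$, let $0<x\le1$, and let $M$ be $(1-x)$-random. Then $\mathbb E\,|W_{-M}|\ge x^d|W|$.*

**Proof** Let $\varphi(x)=\mathbb E\,|W_{-M}|$. Each coordinate is kept with probability $x$. Differentiating with respect to each of these $n$ probabilities and using (1), we obtain

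$$x\varphi'(x)=\mathbb E\sum_{i\notin M}\bigl(|W_{-M}|-|W_{-(M\cup\{i\})}|\bigr)=\mathbb E\,e(W_{-M})\le d\,\varphi(x).$$

So $x^{-d}\varphi(x)$ is non-increasing on $(0,1]$. Its value at $1$ is $|W|$. •

For $0\le x,y<1$, let

$$\kappa(x,y)=-2\ln\Bigl(1-\frac{(1-x)(1-y)}2\Bigr).$$

We deal with label errors by setting aside a random set of coordinates, a sampling device in the style of Clarkson and Shor [1].

**Theorem 3.3.** *Let $F_1,\dots,F_t\subseteq R$ be families with $\mu(F_j)\le d_j$, and let $\pi_1,\dots,\pi_t>0$ have sum at most $1$. Fix $0<x,y<1$ and put, for $u\in R$,*

$$B(u)=\min_{1\le j\le t}\Bigl(d_j\ln\frac1x+\mathrm{dist}(u,F_j)\ln\frac1y+\ln\frac1{\pi_j}\Bigr).$$

*Then every family $F\subseteq R$ satisfies*

$$\mathrm{density}(H_F)\le\mathrm{density}(G_F)\le\frac1{\kappa(x,y)}\cdot\frac1{|F|}\sum_{u\in F}B(u).$$

**Proof** We verify (6) for $c(u)=e^{-B(u)}$ and $q=(1-x)(1-y)$. The theorem then follows by taking logarithms in (7).

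Choose a $y$-random set $A$. Then put each coordinate outside $A$ into $M$ independently with probability $1-x$. The set $M$ is $q$-random and disjoint from $A$.

Let $W\subseteq F$ be non-empty. Split it into disjoint, possibly empty sets $W_1,\dots,W_t$ such that $j$ attains the minimum in $B(u)$ for all $u\in W_j$. Fix $j$ and let

$$W_j^A=\{u\in W_j\mid u_{-A}\in(F_j)_{-A}\}.$$

A node $u\in W_j$ lies in $W_j^A$ whenever $A$ contains all coordinates in which $u$ differs from a fixed nearest member of $F_j$. This happens with probability $y^{\mathrm{dist}(u,F_j)}$.

Now condition on $A$, and partition $W_j^A$ according to the values on $A$. Each part $V$ is constant on $A$, and $V_{-A}\subseteq(F_j)_{-A}$. Lemma 3.2, applied to $V_{-A}$, gives

$$\mathbb E\bigl[\,|V_{-M}|\bigm|A\,\bigr]\ge x^{d_j}|V|.$$

The coordinates in $A$ are not deleted, so different parts have disjoint images in $W_{-M}$. Summing over the parts and averaging over $A$, we get

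$$\mathbb E\,|W_{-M}|\ge x^{d_j}\,\mathbb E\,|W_j^A|\ge\sum_{u\in W_j}x^{d_j}y^{\mathrm{dist}(u,F_j)}.$$

Multiplying by $\pi_j$ and summing over $j$ yields (6). •

**Corollary 3.4.** *If $F\subseteq F_1\cup\cdots\cup F_t$ and $\mu(F_j)\le d$ for all $j$, then*

$$\mathrm{density}(H_F)\le\mathrm{density}(G_F)\le\Lambda(d,\ln t)\le d+\sqrt{d\ln t}+\ln t.$$

**Proof** Let $D=\mathrm{density}(G_F)$. Theorem 3.3 with $\pi_j=1/t$ gives $\kappa(x,y)D\le d\ln(1/x)+\ln t$. Letting $y\to0$, we obtain the premise of (5) with $\lambda=\ln t$. The last inequality is (3). •

For $t=1$, this is the bound $d$ of [16, 12]. For a partition into single nodes, it is $\Lambda(0,\ln|F|)=\frac12\log_2|F|$.

The two lemmas also give a relative form of Sauer's Lemma [15]. By that lemma and the Chernoff bound, a family of VC-dimension at most $d<D$ occupies at most a fraction $e^{-J(d,D)}$ of the cube $\{0,1\}^{2D}$. This cube has density $D$. Every family of density $D$ contains a part with the same property.

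**Corollary 3.5.** *Let $D=\mathrm{density}(G_F)$ and $0<d<D$. There is a non-empty $W\subseteq F$ such that every family $V\subseteq W$ with $\mu(V)\le d$ satisfies $|V|\le e^{-J(d,D)}|W|$.*

**Proof** Take $x$ from (4), and let $M$ be $(1-x)$-random. Let $W$ minimize $\mathbb E|W_{-M}|/|W|$ among the non-empty subsets of $F$, and call the minimum $c$. The constant $c$ satisfies (6), so $c\le((1+x)/2)^{2D}$. By Lemma 3.2,

$$x^d|V|\le\mathbb E|V_{-M}|\le\mathbb E|W_{-M}|=c|W|.$$

Now apply (4). •

**Corollary 3.6.** *Let $F_0,F\subseteq R$ be families with $\mu(F_0)\le d$, and let $\rho=\frac1{|F|}\sum_{u\in F}\mathrm{dist}(u,F_0)$. Then $\mathrm{density}(G_F)\le2.1\,(d+\rho)$, and*

$$\mathrm{density}(G_F)\le\max\{d,\rho\}+\sqrt{\frac{d\rho}2\Bigl|\ln\frac d\rho\Bigr|}+6\sqrt{d\rho}.\tag{10}$$

*The middle term is read as $0$ if $d\rho=0$.*

**Proof** Let $D=\mathrm{density}(G_F)$. Theorem 3.3 with $t=1$ states that

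$$\kappa(x,y)D\le d\ln\frac1x+\rho\ln\frac1y\qquad\text{for all }0<x,y<1.\tag{11}$$

The choice $x=y=1/5$ gives the first bound, since $\ln5/(-2\ln0.68)<2.1$.

We deduce (10) from (11) alone. Condition (11) is symmetric in $d$ and $\rho$, and it remains true when either is increased. The case $d=\rho$ follows from the first bound, and the case $d\rho=0$ follows by a limit. So we may assume that $0<\rho<d$, and then $D\le4.2d$.

Fix $y=\sqrt{\rho/d}$ and put $\lambda=\rho\ln(1/y)=(\rho/2)\ln(d/\rho)$. For every $0<x<1$,

$$\kappa(x,0)-\kappa(x,y)=2\ln\Bigl(1+y\,\frac{1-x}{1+x}\Bigr)\le2y\,\frac{1-x}{1+x}\le y\ln\frac1x.$$

Hence (11) implies $\kappa(x,0)D\le(d+yD)\ln(1/x)+\lambda$ for all such $x$. By (5), $D\le\Lambda(d+yD,\lambda)$. Using (3) and $yD\le4.2\sqrt{d\rho}$, we obtain

$$D\le d+yD+\sqrt{(d+yD)\lambda}+\lambda\le d+4.2\sqrt{d\rho}+\sqrt{d\lambda}+2.1\sqrt{\rho\lambda}+\lambda.$$

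Since $\ln z\le z/e$, we have $\lambda\le\sqrt{d\rho}/e$. Also $\rho\le\sqrt{d\rho}$. The claim follows from $4.2+2.1/\sqrt e+1/e<6$. •

Finally, we turn these bounds into prediction strategies by the usual matching argument. A *strategy* guesses $u_i$ from $i$ and $u_{-\{i\}}$. Its *number of mistakes on $u$* is the number of coordinates $i$ for which the guess is wrong. Dividing by $n$ gives the probability of a mistake when the hidden coordinate is uniformly random.

**Corollary 3.7.** *In the setting of Theorem 3.3, some strategy makes at most $\lceil B(u)/\kappa(x,y)\rceil$ mistakes on every $u\in R$. In the setting of Corollary 3.4, some strategy makes at most $\lceil\Lambda(d,\ln t)\rceil$ mistakes on every $u\in F$.*

**Proof** Put $F=R$ in the first case, and let $m(u)$ be the asserted bound in either case. We have shown that $e(W)\le\sum_{u\in W}m(u)$ for all non-empty $W\subseteq F$. By (1), the number of lines of $F$ that meet $W$ is

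$$n|W|-e(W)\ge\sum_{u\in W}(n-m(u)).$$

By Hall's theorem, each node $u$ with $m(u)<n$ can be given $n-m(u)$ of the lines through it, with no line given out twice. The visible data determine a line. The strategy predicts according to the owner of that line, and arbitrarily if there is none. •

## A. Unions of Hamming Balls

For integers $n\ge1$ and $0\le d\le n/2$, let $\beta(n,d)$ be the fraction of $\{0,1\}^n$ that lies in a Hamming ball of radius $d$. Such a ball has VC-dimension $d$. The inequality of Zubkov and Serov [17] gives

$$\beta(n,d)\ge\Phi\bigl(-\sqrt{2J(d,n/2)}\bigr),$$

where $\Phi$ is the standard normal distribution function. (For $d=0$, this follows from $\beta(n,0)=e^{-J(0,n/2)}$.) Therefore

$$J(d,n/2)\le\lambda\quad\Longrightarrow\quad\beta(n,d)\ge e^{-(1+o(1))\lambda}\qquad(\lambda\to\infty),\tag{12}$$

where the $o(1)$-term depends on $\lambda$ only.

**Proposition A.1.** *For every $\eta>0$ there is a $t_0$ such that, for all integers $t\ge t_0$ and $d\ge0$, some union $F$ of $t$ binary families of VC-dimension $d$ satisfies*

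$$\mathrm{density}(H_F)\ge d+(1-\eta)\bigl(\Lambda(d,\ln t)-d\bigr).$$

**Proof** We may assume that $\eta<1$. All estimates are for $t\to\infty$ and are uniform in $d$. Put

$$\lambda=(1-\eta/2)\ln t,\qquad a=\Lambda(d,\lambda)-d,\qquad n=\lfloor2(d+a)\rfloor,\qquad\beta=\beta(n,d).$$

Since $J(d,n/2)\le\lambda$, (12) gives $\beta\ge t^{-1+\eta/4}$ for large $t$. Hence $t(1-\beta)^{t-1}\le1/8$ for large $t$.

Let $F\subseteq\{0,1\}^n$ be the union of $t$ balls of radius $d$ with independent uniform centers. Let $\partial$ be the number of cube edges with exactly one end in $F$. For adjacent nodes $u,v$, a random ball contains $u$ but not $v$ with probability $\binom{n-1}d2^{-n}\le1/\sqrt n$. If $u\in F$ and $v\notin F$, then one ball does this and the other $t-1$ balls miss $v$. Summing over the $n2^n$ ordered pairs, we get

$$\mathbb E\,\partial\le2^n\sqrt n\cdot t(1-\beta)^{t-1}\le2^n\sqrt n/8.$$

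Moreover, $\mathbb E(2^n-|F|)=2^n(1-\beta)^t\le2^n/8$. By Markov's inequality, some outcome has both $\partial\le2^{n-1}\sqrt n$ and $|F|\ge2^{n-1}$. For this outcome,

$$\mathrm{density}(H_F)=\frac n2-\frac{\partial}{2|F|}\ge d+a-\frac{1+\sqrt n}2.$$

By (3), $a\to\infty$ and $\sqrt d\le a/\sqrt\lambda$. Hence $1+\sqrt n=o(a)$. Finally, the concavity of $\Lambda$ gives $a\ge(1-\eta/2)(\Lambda(d,\ln t)-d)$. •

## B. Label Errors and Hereditary Density

We now show that the middle term of (10) is asymptotically optimal, including its constant, when $\rho\to\infty$ and $\rho=o(d)$. The example is a union of many pieces, each a Hamming ball cut down to a random subcube. Few pieces overlap, even after some coordinates are deleted, and so Lemma 3.1 bounds the hereditary density. On the other hand, a few label changes suffice to reach very many of the subcubes.

**Proposition B.1.** *Let $d,r$ be positive integers with $r\to\infty$ and $r/d\to0$. There are $n$ and $F_0\subseteq\{0,1\}^n$ such that $\mu(F_0)\le d$, every node of $F=\{0,1\}^n$ is within distance $r$ of $F_0$, and*

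$$\mathrm{density}(H_F)=\frac n2\ge d+(1-o(1))\sqrt{\frac{dr}2\ln\frac dr}.$$

**Proof** Put $\ell=\ln(d/r)$ and $a=\sqrt{dr\ell/2}$. Then $\ell\to\infty$, $a=o(d)$, and $\ln d=\ell+\ln r=o(r\ell)$. Fix $0<\varepsilon<1/2$ and let

$$d'=\lfloor d-\varepsilon a\rfloor,\qquad n=\lfloor2d'+2(1-\varepsilon)a\rfloor,\qquad m=\lceil a/\ell\rceil.$$

We have $n=(2+o(1))d$, $m=o(a)$, and $\ln(m/r)\ge(1-o(1))\ell/2$. Also $n/2\ge d+(1-2\varepsilon)a-2$. Since $\varepsilon$ is arbitrary, it suffices to construct $F_0$ for this $n$.

For $b=1,\dots,2^m$, choose independently a uniform node $z_b\in\{0,1\}^n$ and a uniform set $S_b$ of $m$ coordinates. Let $C_b$ be the subcube of nodes that agree with $z_b$ on $S_b$. Let $P_b$ consist of the nodes of $C_b$ within distance $d'$ of $z_b$, and put $F_0=\bigcup_bP_b$. By (2), $\mu(P_b)\le d'$.

*Covering.* A node $u$ is within distance $r$ of $P_b$ if it differs from $z_b$ in exactly $r$ coordinates of $S_b$ and in at most $d'$ other coordinates. This has probability at least $2^{-m}\binom mr\beta(n,d')$. We have

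$$\ln\binom mr\ge r\ln\frac mr\ge(1-o(1))\frac{r\ell}2,\qquad J(d',n/2)\le\frac{(1-\varepsilon)^2a^2}{d'}=\bigl((1-\varepsilon)^2+o(1)\bigr)\frac{r\ell}2.$$

By (12) and $\ln n=o(r\ell)$, eventually $\binom mr\beta(n,d')\ge n$. The probability that some node has distance more than $r$ from $F_0$ is therefore at most $2^ne^{-n}=o(1)$.

*Overlaps.* For a set $A$ of coordinates and a binary vector $v$ on the remaining coordinates, let $K(A,v)$ be the number of $b$ with $v\in(C_b)_{-A}$. This is a sum of independent indicators, and

$$\mathbb E\,K(A,v)=\mathbb E\,2^{|S_1\cap A|}=\sum_{A'\subseteq A}\Pr[A'\subseteq S_1]\le\Bigl(1+\frac mn\Bigr)^{|A|}\le\theta_A,\qquad\theta_A:=e^{|A|m/n}.$$

Hence $\mathbb E\,2^{K(A,v)}\le e^{\theta_A}$. Since $\theta_A\ge1$, Markov's inequality gives

$$\Pr[K(A,v)>3n\theta_A]\le(e/8^n)^{\theta_A}\le e/8^n.$$

There are $3^n$ pairs $(A,v)$. So we can fix an outcome in which every node is within distance $r$ of $F_0$ and

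$$K(A,v)\le3n\,e^{|A|m/n}\qquad\text{for all }A,v.\tag{13}$$

*Hereditary density.* Fix $A$. We bound the density of the subfamilies of $(F_0)_{-A}$.

Case 1: $|A|\ge2a$. At most $2d'$ coordinates remain. A binary family on these coordinates has density at most $d'\le d$.

Case 2: $|A|<2a$. Let $W\subseteq(F_0)_{-A}$ be non-empty, and split it into disjoint sets $W_b\subseteq(P_b)_{-A}$. Let $0<x<1$, and let $M$ be a $(1-x)$-random subset of the remaining coordinates. Put $\lambda=\ln(3n)+2am/n$. Applying (13) to $A\cup M$, we obtain

$$|W_{-M}|\ge e^{-\lambda}\,e^{-|M|m/n}\sum_b|(W_b)_{-M}|.$$

Both $e^{-|M|m/n}$ and the sum are non-increasing in $M$. By Harris's correlation inequality, the expectation of their product is at least the product of their expectations. Jensen's inequality gives $\mathbb E\,e^{-|M|m/n}\ge e^{-(1-x)m}\ge x^m$. With Lemma 3.2, we conclude that

$$\mathbb E\,|W_{-M}|\ge e^{-\lambda}x^{d'+m}|W|.$$

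This holds for all such $W$ and $x$. By Lemma 3.1, (5), and (3), every subfamily of $(F_0)_{-A}$ has density at most

$$\Lambda(d'+m,\lambda)\le d'+m+\sqrt{(d'+m)\lambda}+\lambda.$$

Since $d\lambda=O(d\ln d+am)=o(a^2)$, the right-hand side is $d'+o(a)$, which is eventually at most $d$.

The two cases show that $\mu(F_0)\le d$. •
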